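\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gps}{\gamma_{\mathrm{ps}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A short proof of the Bernstein-type confidence intervals for MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By estimating a single quadratic form, we prove the Bernstein inequalities behind the non-asymptotic confidence intervals of Gyori and Paulin for Markov chain Monte Carlo (MCMC). The estimate uses a quadratic upper bound on the exponential function and the completion of a square. It needs no perturbation series, discretisation or comparison chain, and it covers reversible and non-reversible chains on arbitrary state spaces. The constants improve as well. For reversible chains, the variance term $\sigma^2+0.8\Var_\pi(f)$ becomes the asymptotic variance $\sigma^2$ itself.
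\end{abstract}

\section{Introduction}

An MCMC algorithm estimates an integral $\E_\pi f$ by simulating a Markov chain $X_1,X_2,\ldots$ that leaves $\pi$ invariant. After discarding $t_0$ of the $N$ samples, it reports
\begin{equation}\label{eq:Z}
Z:=\frac1n\sum_{i=t_0+1}^{N}f(X_i),\qquad n:=N-t_0.
\end{equation}
To attach a confidence interval to $Z$ at a fixed sample size, one needs an explicit tail bound.

The main error bound of \citet{GP} is a Bernstein inequality, given in a reversible and a non-reversible form (their Theorems 2.3 and 2.5, based on \citealp{Paulin}). Suppose that $|f-\E_\pi f|\le C$. Write $V_f$ for the variance of $f$, $\sigma^2$ for its asymptotic variance, and $E(t_0)$ for the distance from stationarity after the burn-in. For a reversible chain with spectral gap $\gamma$ and initial distribution $q$, the bound is
\begin{equation}\label{eq:oldrev}
\PP_q[|Z-\E_\pi f|\ge t]\le 2\exp\left[-\frac{nt^2}{2(\sigma^2+0.8V_f)+10Ct/\gamma}\right]+E(t_0).
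\end{equation}
For a chain with pseudo spectral gap $\gps$, it is
\begin{equation}\label{eq:oldnonrev}
\PP_q[|Z-\E_\pi f|\ge t]\le 2\exp\left[-\frac{(n-1/\gps)\gps t^2}{8V_f+20Ct}\right]+E(t_0).
\end{equation}

Our aim is a short, self-contained proof of both inequalities. The difficulty lies in bounding the norm of the tilted operator $e^{\theta f/2}Pe^{\theta f/2}$ of a reversible chain. Its quadratic form is $\E[u(X)u(Y)e^{\theta F}]$, where $X,Y$ are consecutive states of the stationary chain and $F=(f(X)+f(Y))/2$. We bound $e^{\theta F}$ by a quadratic polynomial in $F$. Each of the three resulting terms is estimated in one line, and completing a square then produces exactly $\sigma^2$.

The rest of this section fixes the notation and describes earlier proofs. Section \ref{sec:bounds} states our versions of \eqref{eq:oldrev} and \eqref{eq:oldnonrev}, and the Appendix proves them in full.

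\subsection{Basic definitions}

Let $P$ be a Markov kernel on a measurable space $\Omega$, with stationary distribution $\pi$. It acts as a contraction on the real Hilbert space $L_2(\pi)$, and the chain is \emph{reversible} when $P$ equals its adjoint $P^*$. We write $\ip{\cdot}{\cdot}$ for the inner product, $\|\cdot\|$ for vector and operator norms, and $L_2^0(\pi)$ for the subspace of functions with mean zero. In a product of operators, a bounded function stands for multiplication by that function.

\begin{definition}
The \emph{spectral gap} of a self-adjoint contraction $K$ on $L_2(\pi)$ with $K1=1$ is
\[
\gamma(K):=\inf\{\ip{v}{(I-K)v}: v\in L_2^0(\pi),\ \|v\|=1\}\in[0,2].
\]
For a reversible chain we put $\gamma:=\gamma(P)$. The \emph{pseudo spectral gap} of an arbitrary chain is
\[
\gps:=\max_{k\ge1}\gamma\big((P^*)^kP^k\big)/k.
\]
\end{definition}

Equivalently, $1-\gamma(K)$ is the top of the spectrum of $K$ on $L_2^0(\pi)$. If $\gamma(K)>0$, then $I-K$ has an inverse on $L_2^0(\pi)$, of norm at most $1/\gamma(K)$. The remaining quantities in the bounds are $V_f:=\Var_\pi(f)$,
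\[
\sigma^2:=\lim_{m\to\infty}\frac1m\Var_\pi\Big(\sum_{i=1}^m f(X_i)\Big),
\qquad
E(t_0):=\sup_A|qP^{t_0}(A)-\pi(A)|.
\]

\subsection{Previous results on Bernstein bounds for MCMC averages}

\subsubsection{Proofs by perturbation theory}

The reduction of tail bounds to the top eigenvalue of a tilted operator is classical, see \citet{Gillman}. \citet{Lezaud} expanded this eigenvalue in Kato's perturbation series. The coefficients are sums of traces indexed by pairs of integer compositions, and have to be bounded at every order. \citet{Paulin} obtained the inequalities behind \eqref{eq:oldrev} and \eqref{eq:oldnonrev} by this method.

General state spaces cause further difficulty for this approach. \citet{JSF} pointed out that the published argument was incomplete in that setting, and a correction appears in the later arXiv version of \citet{Paulin}. Their own 2018 proof compares $P$ with the lazy resampling kernel of \citet{LP}, discretises $f$, and applies Kato's series to the resulting finite chain. The comparison replaces $\sigma^2$ by a worst-case value, which is of order $V_f/\gamma$.

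\subsubsection{Proofs by other methods}

\citet{HL} give an elementary recursion for the moment generating function, assuming only that $\|(I-P)v\|\ge\eta\|v\|$ on $L_2^0(\pi)$. Their variance term is of order $C\sqrt{V_f}/\eta$. Under the same assumption, \citet{Zhu} uses resolvent estimates to obtain the stationary tail bound $4\exp[-\eta nt^2/(160(V_f+Ct))]$. \citet{Kachaiev} gives a short operator proof of the sharp Hoeffding inequality, which does not involve the variance. None of these bounds recovers \eqref{eq:oldrev} or \eqref{eq:oldnonrev}. Regeneration methods do retain $\sigma^2$ (see \citealp{AB}), but their bounds involve the tails of regeneration times instead of the spectral gap.

The closest precursor of our argument is Section 2.1 of \citet{GGW}, on symmetric processes in continuous time. They split a test function into its mean and its fluctuation, bound the linear term by duality with the Dirichlet form, and bound the quadratic term by the Poincar\'e inequality. We borrow this scheme. Applied to the generator $P-I$, however, it gives the variance $\sigma^2+V_f$, which is too large for \eqref{eq:oldrev}. Our contribution is to expand in the two-point average $F$, which makes the scheme work in discrete time with no loss in the variance. The passage from reversible to non-reversible chains uses known devices, credited in Section \ref{sec:nonrev}.

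\section{Concentration bounds}\label{sec:bounds}

The following setting is used throughout. Irreducibility and aperiodicity need not be assumed.

\begin{assumption}
The chain $X_1,X_2,\ldots$ has kernel $P$, stationary distribution $\pi$, and an arbitrary initial distribution $q$. The function $f:\Omega\to\mathbb{R}$ is measurable, with $|f-\E_\pi f|\le C$ and $V_f>0$. The average $Z$ is given by \eqref{eq:Z}, with $n\ge1$.
\end{assumption}

\subsection{The burn-in time}\label{sec:burn}

Given $X_{t_0+1}=x$, the probability that $|Z-\E_\pi f|\ge t$ is a function of $x$ with values in $[0,1]$. Its integrals against $qP^{t_0}$ and $\pi$ differ by at most $E(t_0)$, so
\begin{equation}\label{eq:burn}
\PP_q[|Z-\E_\pi f|\ge t]\le\PP_\pi[|Z-\E_\pi f|\ge t]+E(t_0).
\end{equation}
It therefore suffices to study stationary chains. This also settles the excluded case $V_f=0$, where the stationary probability vanishes for $t>0$.

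\subsection{Reversible chains}

\begin{thm}[Bernstein inequality, reversible case]\label{thm:rev}
If the chain is reversible with spectral gap $\gamma>0$, then for every $t>0$,
\begin{align}
\PP_q[|Z-\E_\pi f|\ge t]&\le 2\exp\left[-\frac{nt^2}{2(\sigma^2+V_f/n)+4Ct/\gamma}\right]+E(t_0),\label{eq:rev1}\\
\PP_q[|Z-\E_\pi f|\ge t]&\le 2\exp\left[-\frac{nt^2}{2\sigma^2+6Ct/\gamma}\right]+E(t_0).\label{eq:rev2}
\end{align}
\end{thm}

\begin{remark}
Inequality \eqref{eq:rev2} implies \eqref{eq:oldrev}.\footnote{\citet{GP} omit the point $0$ from the spectrum. Read literally, this can turn a gap $\gamma=1$ into some $\gamma'\le2$. Inequality \eqref{eq:oldrev} holds with $\gamma'$ too. For $n\ge2$ it follows from \eqref{eq:rev1}. For $n=1$ its right side exceeds $1$ when $t\le C$, and the event is empty when $t>C$.} It also shows that, with probability at least $1-\alpha-E(t_0)$,
\[
|Z-\E_\pi f|\le\sqrt{\frac{2\sigma^2\log(2/\alpha)}{n}}+\frac{6C\log(2/\alpha)}{n\gamma},\qquad 0<\alpha<1.
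\]
Thus the leading term of the interval depends on the chain only through the variance in the central limit theorem.
\end{remark}

\subsection{Non-reversible chains}\label{sec:nonrev}

\begin{thm}[Bernstein inequality, non-reversible case]\label{thm:nonrev}
If the chain has pseudo spectral gap $\gps>0$, then for every $t>0$,
\begin{equation}\label{eq:nonrev}
\PP_q[|Z-\E_\pi f|\ge t]\le 2\exp\left[-\frac{n\gps t^2}{8V_f+8Ct}\right]+E(t_0).
\end{equation}
\end{thm}

\begin{remark}
Inequality \eqref{eq:nonrev} implies \eqref{eq:oldnonrev}. We reduce it to the reversible estimate along the lines of \citet{Paulin}. The sum is split into residue classes, as in \citet{CLLM}. Each class is treated through the multiplicative reversiblization of \citet{Fill}, as in \citet{Lezaud}.
\end{remark}

\section*{Final remarks}

Both theorems come from Lemma \ref{lem:key}. It replaces the perturbation series, the combinatorial bounds on its coefficients, and the passage from finite to general state spaces. The last of these is unnecessary because we bound a quadratic form and never need an eigenfunction. The two Chebyshev-type theorems of \citet{GP} are also recovered, in Remark \ref{rem:cheb}. We have not revisited the separate problem, treated in their Section 3, of estimating $V_f$, $\sigma^2$ and the gaps from data.

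\section{Appendix}

After centring and rescaling, we may assume that $\E_\pi f=0$ and $C=1$. Put $S:=f(X_1)+\cdots+f(X_n)$. Since $j!\ge2^{j-1}$, the exponential series gives
\begin{equation}\label{eq:exp}
e^{\theta x}\le1+\theta x+\frac{\theta^2x^2}{2-\theta}\qquad\text{for }|x|\le1,\ 0<\theta<1.
\end{equation}

\subsection{A bound for the tilted operator}

Let $(X,Y)$ be an exchangeable pair, meaning that $(X,Y)$ and $(Y,X)$ have the same law, with marginals $\pi$. The formula $\ip{a}{Kb}=\E[a(X)b(Y)]$ defines a self-adjoint contraction $K$ on $L_2(\pi)$ with $K1=1$. We call it the operator of the pair.

\begin{lemma}\label{lem:key}
Let $K$ be the operator of an exchangeable pair, with $\gamma(K)>0$. Let $R$ be the inverse of $I-K$ on $L_2^0(\pi)$, and put $\sigma_K^2:=\ip{(I+K)f}{Rf}$. Then for $0<\theta<\gamma(K)/2$,
\[
\big\|e^{\theta f/2}Ke^{\theta f/2}\big\|\le1+\frac{\theta^2\sigma_K^2}{2(1-2\theta/\gamma(K))}.
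\]
\end{lemma}

\begin{proof}
Put $T:=e^{\theta f/2}Ke^{\theta f/2}$ and $F:=(f(X)+f(Y))/2$, so that
\[
\ip{u}{Tu}=\E\big[u(X)u(Y)e^{\theta F}\big].
\]
The operator $T$ is self-adjoint and $|\ip{u}{Tu}|\le\ip{|u|}{T|u|}$. Hence $\|T\|$ is the supremum of $\ip{u}{Tu}/\|u\|^2$ over $u\ge0$ with $\E_\pi u=1$. Fix such a $u$, and write $u=1+v$ with $v\in L_2^0(\pi)$. Set
\[
g:=(I+K)f,\qquad D(v):=\ip{v}{(I-K)v},\qquad \delta:=1-2\theta/\gamma(K).
\]
Then $0<\delta\le1-\theta$, because $\gamma(K)\le2$. Moreover,
\[
|F|\le1,\qquad \E F=0,\qquad 2\E[Fv(X)]=\ip{g}{v},\qquad 2\E F^2=\ip{g}{f}.
\]

We apply \eqref{eq:exp} with $x=F$ and multiply by $u(X)u(Y)\ge0$. The three resulting terms satisfy
\begin{align*}
\E[u(X)u(Y)]&=\|u\|^2-D(v),\\
\theta\,\E[Fu(X)u(Y)]&=\theta\ip{g}{v}+\theta\,\E[Fv(X)v(Y)]\le\theta\ip{g}{v}+\theta\|v\|^2,\\
\frac{\theta^2}{2-\theta}\E[F^2u(X)u(Y)]&\le\frac{\theta^2}{2-\theta}\E[F^2u(X)^2]\le\frac{\theta^2}{4\delta}\ip{g}{f}+\theta\|v\|^2.
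\end{align*}
The last line uses $2u(X)u(Y)\le u(X)^2+u(Y)^2$ and exchangeability, and then the pointwise Cauchy--Schwarz inequality
\[
\frac{(1+v)^2}{2-\theta}\le\frac{1}{2(1-\theta)}+\frac{v^2}{\theta}.
\]
By the definition of the gap, $2\theta\|v\|^2\le(1-\delta)D(v)$. Adding the three terms therefore gives
\[
\ip{u}{Tu}-\|u\|^2\le\theta\ip{g}{v}-\delta D(v)+\frac{\theta^2}{4\delta}\ip{g}{f}
\le\frac{\theta^2}{4\delta}\big(\ip{g}{Rg}+\ip{g}{f}\big),
\]
where the second inequality is the expansion of $\delta D\big(v-\frac{\theta}{2\delta}Rg\big)\ge0$. The last bracket is $D(Rg)+2\E F^2\ge0$, and it equals $2\sigma_K^2$ because $Rg+f=2Rf$. Dividing by $\|u\|^2\ge1$ completes the proof.
\end{proof}

\subsection{Proof of the concentration bounds}

We first recall the usual Chernoff step. Suppose that, for some $w,c>0$,
\begin{equation}\label{eq:mgf}
\log\E_\pi e^{\theta S}\le\frac{nw\theta^2}{2(1-c\theta)}\qquad\text{for }0<\theta<1/c,
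\end{equation}
and that the same holds with $-f$ in place of $f$. Markov's inequality with $\theta=t/(w+ct)$, applied to each tail and combined with \eqref{eq:burn}, gives
\begin{equation}\label{eq:tail}
\PP_q[|Z|\ge t]\le2\exp\left[-\frac{nt^2}{2(w+ct)}\right]+E(t_0).
\end{equation}
Our hypotheses and constants are unchanged when $f$ is replaced by $-f$, so it suffices to check \eqref{eq:mgf}.

\begin{proof}[Proof of Theorem \ref{thm:rev}]
Under $\PP_\pi$, the pair $(X_1,X_2)$ is exchangeable and its operator is $P$. Let $R=(I-P)^{-1}$ on $L_2^0(\pi)$. Summing finite geometric series gives
\begin{equation}\label{eq:var}
\begin{split}
\Var_\pi(S)&=nV_f+2\sum_{j=1}^{n-1}(n-j)\ip{f}{P^jf}\\
&=n\ip{f}{(I+P)Rf}-2\ip{f}{P(I-P^n)R^2f}.
\end{split}
\end{equation}
The last term is bounded in $n$, so $\sigma_P^2=\sigma^2$.

Let $T=e^{\theta f/2}Pe^{\theta f/2}$ and $0<\theta<\gamma/2$. By the Markov property, \eqref{eq:exp} and Lemma \ref{lem:key},
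\[
\E_\pi e^{\theta S}=\ip{e^{\theta f/2}}{T^{n-1}e^{\theta f/2}}\le\|T\|^{n-1}\,\E_\pi e^{\theta f}
\le\exp\left[\frac{\theta^2\big((n-1)\sigma^2+V_f\big)}{2(1-2\theta/\gamma)}\right].
\]
Thus \eqref{eq:mgf} holds with $w=\sigma^2+V_f/n$ and $c=2/\gamma$, and \eqref{eq:tail} becomes \eqref{eq:rev1}.

If $nt\gamma\le4$, the right side of \eqref{eq:rev2} is at least $2e^{-2/3}>1$. Otherwise $2V_f/n\le2/n\le t\gamma/2\le2t/\gamma$, and \eqref{eq:rev2} follows from \eqref{eq:rev1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonrev}]
Choose $k$ such that $K:=(P^*)^kP^k$ has gap $k\gps$. Draw $W\sim\pi$, and given $W$, draw $X$ and $Y$ independently from $P^k(W,\cdot)$. This pair is exchangeable, and its operator is $K$ because $\E[a(X)b(Y)]=\ip{P^ka}{P^kb}$. By the Cauchy--Schwarz inequality, $\sigma_K^2\le2V_f/(k\gps)$.

For $1\le j\le k$, let $S_j$ be the sum of the terms $f(X_i)$ of $S$ with $i\equiv j\pmod k$, and let $n_j\ge0$ be their number. With $A:=P^ke^{k\theta f}$, stationarity and the Markov property give $\E_\pi e^{k\theta S_j}=\ip{1}{A^{n_j}1}\le\|A\|^{n_j}$. By H\"older's inequality and $\|A\|^2=\|A^*A\|$,
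\[
\E_\pi e^{\theta S}\le\prod_{j=1}^k\big(\E_\pi e^{k\theta S_j}\big)^{1/k}\le\|A\|^{n/k}=\big\|e^{k\theta f}Ke^{k\theta f}\big\|^{n/(2k)}.
\]
For $0<\theta<\gps/4$, Lemma \ref{lem:key} applies with $2k\theta$ in place of $\theta$, and yields
\[
\log\E_\pi e^{\theta S}\le\frac{n}{2k}\cdot\frac{(2k\theta)^2\cdot2V_f/(k\gps)}{2(1-4\theta/\gps)}.
\]
This is \eqref{eq:mgf} with $w=4V_f/\gps$ and $c=4/\gps$, and \eqref{eq:tail} becomes \eqref{eq:nonrev}.
\end{proof}

\begin{remark}\label{rem:cheb}
Identity \eqref{eq:var} holds for every $f\in L_2^0(\pi)$ whenever $R$ exists, with or without reversibility. It gives $|\Var_\pi(S)-n\sigma^2|\le4\|R\|^2V_f$. For reversible chains, $\|R\|\le1/\gamma$. In general, with $k$ as above, $P^k$ has norm $\sqrt{1-k\gps}$ on $L_2^0(\pi)$, so $R=\sum_{j\ge0}P^j$ satisfies
\[
\|R\|\le\frac{k}{1-\sqrt{1-k\gps}}\le\frac{2}{\gps}.
\]
Together with Chebyshev's inequality and \eqref{eq:burn}, this standard computation gives Theorems 2.2 and 2.4 of \citet{GP}.
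\end{remark}

\end{document}
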